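# Maintaining Array Partitionings Online: A Sharp Threshold on the Number of Dividers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a $d$-dimensional array that changes over time, and a grid partitioning that must keep the cost of every tile within a given bound. An online algorithm pays the total distance traveled by its dividers. It is compared with the best offline sequence of $p_1\times\dots\times p_d$ partitionings that meet the same bounds.

For every monotone tile cost, we give a deterministic algorithm that uses $\lceil(1+\epsilon)dp_a\rceil$ intervals on axis $a$ and is $O(d\epsilon^{-2}\log^3(dp/\epsilon))$-competitive, where $p=\max_a p_a$. The ratio does not depend on the size of the array. Each step takes polynomially many arithmetic operations and tile queries.

The factor $d$ is exact for deterministic algorithms. With $d$ times as many dividers as the offline solution on every axis, a ratio independent of the array size is possible. With one divider fewer on every axis, the ratio can be forced to grow linearly with the side length. We also obtain polylogarithmic ratios for load balancing and for squared-error histograms, with constant-factor relaxations of the bounds and, for histograms, extra dividers.

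## 1 Introduction

A $p\times q$ partitioning cuts the rows of an array into $p$ intervals and the columns into $q$ intervals, forming $pq$ tiles. Muthukrishnan and Suel [14] gave reweighting algorithms that find good partitionings under broad classes of quality metrics. In their basic result, if some $p\times q$ partitioning has cost at most $\delta$ in every tile, they reach the same bound with about $(2+\epsilon)p\times(2+\epsilon)q$ tiles. They close by asking whether their approach extends to maintaining a partitioning incrementally. Both of their main applications call for this.

**Example 1 (Dynamic Load Balancing):** *A simulation runs on a mesh of processors with one tile per processor. As the work shifts, the dividers must follow. Moving a horizontal divider by one position sends a row of data to neighboring processors. We want to keep all loads small while moving little data.*

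**Example 2 (Histograms):** *A database summarizes a changing distribution by the average value in each tile. Moving a divider requires a scan of the rows that it passes. We want to keep the squared error small while scanning few rows.*

Recomputing the partitioning after each change gives no control over this cost. When a tile becomes too expensive, we learn only that the offline solution cuts it. We do not learn along which axis, or where.

We show that the guarantees of [14] on size and quality can nevertheless be maintained online, with movement within a polylogarithmic factor of the offline optimum. The logarithm is taken of the number of dividers, so the ratio stays the same when the resolution of the array increases. We also show that the factor 2 in [14] is exactly where such a guarantee becomes possible for deterministic algorithms.

## 2 Problem Definition

**Tiles and Partitionings:** The array has size $N=n_1\cdots n_d$. Axis $a$ has *positions* $0,\dots,n_a$, and *cell* $s$ lies between positions $s$ and $s+1$. For positions $z<z'$, we write $[z,z')$ for the cells $z,\dots,z'-1$. A *box* is a product of such intervals.

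A $p_1\times\dots\times p_d$ partitioning $H$ has dividers $0\le z_{a,1}\le\dots\le z_{a,p_a-1}\le n_a$ on each axis. Its *tiles* are the nonempty boxes that they determine. Changing $H$ into a partitioning $H'$ of the same dimensions costs $\sum_{a,i}|z_{a,i}-z'_{a,i}|$.

**Metrics:** As in [14], each box $R$ has a *heft* $h(R)\ge0$. The value $f(H)$ is the maximum (MAX) or the sum (SUM) of the hefts of the tiles.

A heft is *monotonic* if $h(R)\le h(R')$ whenever $R\subseteq R'$. It is *superadditive* if $\sum_i h(R_i)\le h(R)$ for disjoint boxes $R_i\subseteq R$. The metric MAX-SUM-ID of Example 1 is the largest tile sum of a nonnegative array. The metric of Example 2 is a SUM metric whose heft, the total squared deviation from the tile average, is superadditive.

**Tile Heft Queries:** We access the array only by asking for hefts. Running times count these queries and arithmetic operations on real numbers.

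**Problem Statement:** Fix offline sizes $p_a\ge2$ and online sizes $p'_a\ge 1$. In step $t$ we receive an array, with metric $f_t$, and a bound $\delta_t$. A $p_1\times\dots\times p_d$ partitioning is *feasible* if its value is at most $\delta_t$. We assume that one exists in every step. The algorithm must output a $p'_1\times\dots\times p'_d$ partitioning of value at most $\beta\delta_t$, for a fixed $\beta\ge1$.

Let OPT be the least total movement of a sequence of feasible partitionings. The algorithm is *$\rho$-competitive* if its movement is at most $\rho\cdot\mathrm{OPT}$ plus a term independent of the input sequence.

## 3 Contributions of this Paper

All our algorithms are deterministic and take polynomial time per step. Let $p=\max_a p_a$ and $0<\epsilon\le1$.

1. **MAX metrics:** For any monotonic heft we achieve $\beta=1$ with $p'_a=\lceil(1+\epsilon)dp_a\rceil$ and ratio $O(d\epsilon^{-2}\log^3(dp/\epsilon))$.

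2. **A sharp threshold:** With $d(p_a-1)$ dividers on each axis, the ratio is still polynomial in $d$ and $p$. With fewer than $d(p_a-1)$ dividers on each axis, no deterministic algorithm has a ratio independent of $N$. The lower bound holds already for MAX-SUM-ID, for every $\beta<2$, and without any limit on running time.

3. **Load balancing:** For MAX-SUM-ID in two dimensions, no extra dividers are needed if the load bound is relaxed. We achieve $\beta=4$ with ratio $O(\log^3p)$, and $\beta=2$ with ratio $O(p^2\log^3p)$. By the lower bound, no smaller $\beta$ admits a deterministic ratio independent of $N$.

4. **SUM metrics:** For any superadditive heft we achieve $\beta=2$ with $p'_a=\lceil2(1+\epsilon)dp_a\rceil$ and ratio $O(d\epsilon^{-2}\log^3(dp/\epsilon))$.

## 4 Related Work

**Applications:** Nicol [15] studied grid partitionings for parallel computation. Histograms have been maintained by splitting and merging buckets [11] and by using query feedback [1]. These works do not compare movement with an offline optimum.

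**Static Results:** Besides [14], Gaur, Ibaraki, and Krishnamurti [10] obtained a factor $d$ for stabbing boxes with axis-parallel hyperplanes. We use the covering inequalities of their linear program. Matching NP-hardness results for stabbing appear in [9].

**Online Results:** The MAX problem is a server problem in which the dividers are servers and a request consists of one interval on each axis.

For $d=1$, Bubeck, Rabani, and Sellke [6] serve interval requests with a deterministic ratio linear in the number of servers. Without extra servers, linear is best possible [13]. For point requests, polylogarithmic randomized ratios that depend on the number of points appear in [5, 7]. A recent preprint [16] gives $O(\log^2k)$ for $k$ servers on every metric space. Extra servers do not make the ratio constant on general metric spaces [3].

The case of one divider per axis and point requests belongs to the generalized server problem [17]. Two recent preprints prove that problem competitive [19, 20], the second by tracking a distribution over offline solutions. Bhattacharya et al. [2] chase general covering constraints under $\ell_1$ movement, with a ratio logarithmic in the number of variables per constraint.

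We know of no earlier ratio independent of $N$ for our problem when $d\ge2$.

**Techniques:** The inequalities in Lemma 5.2 restate observations of [14]. Our convex potential is modeled on the multiscale entropy of [5]. We replace the tree used there by all translates of a symmetric tent function, which avoids a loss proportional to the number of length scales. Spreading a small reserve over logarithmically many levels is an idea from list labeling [12]. Lemma 5.4 is an approachability argument [4], carried out with Zinkevich's gradient descent [18].

The lower bound combines the moving-knife argument [8] with averaging over offline strategies [13]. As in [6], each request excludes only a few offline states.

## 5 Online Algorithms

### 5.1 Preliminaries

For a nonnegative measure $\mu$ on $\{0,\dots,n\}$ and an integer $s$, let $F_\mu(s)$ be the mass at positions at most $s$. Let $\mu(z,z')=F_\mu(z'-1)-F_\mu(z)$ be the mass strictly between $z$ and $z'$. For measures of equal total mass, put $\mathrm{dist}(\mu,\nu)=\|F_\mu-F_\nu\|_1$.

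A *fractional partitioning* $x=(x_1,\dots,x_d)$ has a measure $x_a$ of mass $p_a-1$ on each axis. Distances add over the axes. We identify an offline partitioning with the counting measures of its dividers, so that distance equals movement cost. For a box $R=\prod_a[z_a,z'_a)$, let $\mathrm{cut}_x(R)=\sum_a x_a(z_a,z'_a)$. Fix $0<\epsilon\le1$ and put
$$\sigma=(1+\epsilon)\sum_a\frac{p_a-1}{p'_a}.$$

**Definition 5.1** *An online partitioning is* fine *for $x$ if each of its intervals $[z,z')$ on each axis $a$ satisfies $x_a(z,z')\le(1+\epsilon)(p_a-1)/p'_a$.*

Every tile $R$ of such a partitioning has $\mathrm{cut}_x(R)\le\sigma$. Our main tool concerns a single axis and is proved in Section 6.

**Lemma 5.1 (Tracking)** *Let $k\ge2$ and $0<\gamma\le1$, and consider measures of mass $k$ on $\{0,\dots,n\}$. There is a set of states with the following data. Each state $S$ has an affine* score *$\ell_S(\mu)$ and a nondecreasing* profile *$Y_S:[0,n)\to[-\gamma k,(1+\gamma)k]$. Any state $S$ can be* updated *with any measure $\mu$, giving a state $S'$. The following hold.*

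*(i) Each score is $L$-Lipschitz with respect to* dist, *where $L=O(\gamma^{-1}\log^3k)$.*

*(ii) $\ell_{S'}(\mu)-\ell_S(\mu)\ge\|Y_{S'}-Y_S\|_1$.*

*(iii) $\mu(z,z')\le Y_{S'}(z'-1)-Y_{S'}(z)+128$ for all $0\le z<z'\le n$.*

*(iv) There is an initial state $S_0$ with $\ell_S(\mu_0)\le\ell_{S_0}(\mu_0)$ for all $S$, where $\mu_0$ has all its mass at $0$.*

*The size of a state, the absolute values of the scores, and the time for an update are polynomial in $n$, $k$, and $1/\gamma$.*

Informally, updating with $\mu$ raises the score of $\mu$ by enough to pay for the movement. An offline solution can lower its own score only by moving.

### 5.2 The Algorithm

We treat three cases together:

- (a) a MAX metric with monotonic heft, $\sigma<1$, and $\beta=1$;
- (b) MAX-SUM-ID, any $\sigma$, and $\beta=2^{\lfloor\sigma\rfloor}$;
- (c) a SUM metric with superadditive heft, $\sigma<1$, and $\beta=1/(1-\sigma)$.

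On axis $a$ we apply Lemma 5.1 with $\gamma=\epsilon/6$ and $k_a=128p'_a/\gamma$, representing $x_a$ by the measure $k_ax_a/(p_a-1)$. A *joint state* has one state per axis, and its score is the sum of their scores.

The algorithm keeps a probability distribution $\pi$ on finitely many joint states. Its average score is $\ell_\pi$, and its tuple of average profiles is $Y_\pi$. Norms of profiles are summed over the axes. We never sample from $\pi$.

**Algorithm *ONLINE-GRID*.**

1. Start with $S_0$ on every axis, and round its profiles to a partitioning $H$.
2. In step $t$, repeat the following while $f_t(H)>\beta\delta_t$, and then output $H$:
   - (a) Derive a linear inequality from $H$ (Lemma 5.2).
   - (b) Update $\pi$ for this inequality (Lemma 5.4).
   - (c) Round $Y_\pi$ to obtain the new $H$ (Lemma 5.3).

### 5.3 Analysis of the Algorithm

**Lemma 5.2** *If $f_t(H)>\beta\delta_t$, then the hefts of the tiles of $H$ yield a linear inequality that every feasible partitioning satisfies, and that fails for every $x$ for which $H$ is fine.*

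**Proof:** In case (a), take a tile $R$ of heft above $\delta_t$ and use $\mathrm{cut}_x(R)\ge1$. A feasible partitioning must cut $R$, by monotonicity.

In case (b), take a tile $R$ of heft above $\beta\delta_t$ and use $\mathrm{cut}_x(R)\ge\lfloor\sigma\rfloor+1$. This is valid because $c$ dividers split $R$ into at most $2^c$ pieces. In both cases the inequality contradicts $\mathrm{cut}_x(R)\le\sigma$.

In case (c), sum over the tiles of $H$ and use
$$\sum_R h(R)\bigl(1-\mathrm{cut}_x(R)\bigr)\le\delta_t .$$
The tiles that a feasible partitioning cuts contribute at most $0$. The others lie inside its own tiles and contribute at most $\delta_t$, by superadditivity. If $H$ is fine for $x$, the left side is at least $(1-\sigma)f_t(H)>\delta_t$. ∎

We next describe the rounding on one axis, omitting the index $a$. Put $W=(1+2\gamma)k/p'$, and let $Q(v)$ be the number of cells $s$ with $Y(s)+\gamma k\le v$. To *round* $Y$, move each divider $z_i$ to the nearest point of the range $[Q(iW),Q((i+\gamma)W)]$. These ranges are in order. For the initial rounding, start with all dividers at $0$.

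**Lemma 5.3** *If the profiles satisfy Lemma 5.1(iii) for the measures representing $x$, then the rounded partitioning is fine for $x$. There is a potential $0\le\Lambda\le\sum_a p'_an_a$ such that, when $Y$ changes to $Y'$, the movement plus the increase of $\Lambda$ is at most $\|Y'-Y\|_1$.*

**Proof:** Set $z_0=0$ and $z_{p'}=n$. On the cells of $[z_i,z_{i+1})$, the value $Y+\gamma k$ lies between $iW$ and $(i+1+\gamma)W$. By (iii), the mass strictly inside this interval is at most
$$(1+\gamma)W+128=\bigl((1+\gamma)(1+2\gamma)+\gamma\bigr)k/p'\le(1+\epsilon)k/p'.$$
This proves fineness. Let $\Lambda$ be the sum, over all axes and dividers, of
$$\frac1{\gamma W}\int_{iW}^{(i+\gamma)W}|Q(v)-z_i|\,dv .$$
On each axis, $\int|Q'-Q|\le\|Y'-Y\|_1$ and $\gamma W\ge1$. Changing the profiles therefore raises $\Lambda$ by at most $\|Y'-Y\|_1$. Moving a divider to the nearest point of its range lowers $\Lambda$ by the distance moved. ∎

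Lemma 5.1(ii) raises the score of one chosen measure. We need to raise the score of the unknown offline solution.

**Lemma 5.4** *Let $\mathcal C\neq\emptyset$ be the set of fractional partitionings that satisfy a given linear inequality. From $\pi$ we can compute a distribution $\pi'$ on $O(\sum_an_a)$ joint states and a point $\bar x\in\mathcal C$ such that $Y_{\pi'}$ satisfies Lemma 5.1(iii) for $\bar x$, and*
$$\ell_{\pi'}(y)-\ell_\pi(y)\ge\|Y_{\pi'}-Y_\pi\|_1-\tfrac12\qquad\text{for all }y\in\mathcal C .$$
*The computation takes polynomial time.*

**Proof:** Let $\pi^x$ result from updating every state of $\pi$ with $x$. Define the affine function
$$E_x(y)=\ell_{\pi^x}(y)-\ell_\pi(y)-\|Y_{\pi^x}-Y_\pi\|_1 .$$
By (ii) and convexity of the norm, $E_x(x)\ge0$.

Let $K$ be an integer of polynomial magnitude that bounds the Euclidean diameter of $\mathcal C$ and the norms of the gradients of all $E_x$. It exists by (i). Put $\zeta=1/(2K^2)$ and $m=4K^4$. Start at any $x^1\in\mathcal C$, and let $x^{i+1}$ be the Euclidean projection of $x^i-\zeta\nabla E_{x^i}$ onto $\mathcal C$. For $y\in\mathcal C$,
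$$\|x^{i+1}-y\|_2^2\le\|x^i-y\|_2^2-2\zeta\bigl(E_{x^i}(x^i)-E_{x^i}(y)\bigr)+\zeta^2K^2 .$$
Summing gives $\frac1m\sum_{i\le m}E_{x^i}(y)\ge-K^2/(2\zeta m)-\zeta K^2/2=-\frac12$.

Let $\pi'$ be the average of the $\pi^{x^i}$, and $\bar x$ the average of the $x^i$, over $i\le m$. The stated inequality follows by convexity of the norm, and (iii) follows by linearity. Carathéodory's theorem, applied by Gaussian elimination, reduces the support of $\pi'$ without changing $\ell_{\pi'}$ or $Y_{\pi'}$.

Each projection takes polynomial time. For a fixed multiplier of the one extra inequality, the solution on each axis is supported on the largest shifted coordinates. Only polynomially many supports occur as the multiplier varies. ∎

**Theorem 1** *Let $P=\max_ap'_a$ and $\kappa=\max(1,\max_ap'_a/p_a)$. In each of the cases (a), (b), and (c), Algorithm* ONLINE-GRID *outputs partitionings of value at most $\beta\delta_t$, with total movement at most*
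$$O\bigl(\kappa\,\epsilon^{-2}\log^3(2P/\epsilon)\bigr)\cdot\Bigl(\mathrm{OPT}+\sum_ap_an_a\Bigr).$$
*The time per step is polynomial in $N$, $\sum_a(p_a+p'_a)$, and $1/\epsilon$.*

**Proof:** Let $x^*_1,\dots,x^*_T$ be an optimal offline sequence. Consider one iteration in step $t$, with movement $c$. The new partitioning is fine for a point of $\mathcal C$, and the old one is fine for none. Hence they differ, and $c\ge1$.

Since $x^*_t\in\mathcal C$, Lemmas 5.3 and 5.4 show that $\ell_\pi(x^*_t)-\Lambda$ rises by at least $c-\frac12\ge c/2$. This quantity has polynomial range, so the loop ends after polynomially many iterations.

Let $\ell_t$ be the average score after step $t$. Let $x^*_0=x^*_{T+1}$ have all dividers at $0$. Half of the total movement is at most
$$\sum_ap'_an_a+\sum_{t=1}^T\bigl(\ell_t(x^*_t)-\ell_{t-1}(x^*_t)\bigr).$$
The second sum equals
$$\ell_T(x^*_0)-\ell_0(x^*_0)+\sum_{t=0}^T\bigl(\ell_t(x^*_t)-\ell_t(x^*_{t+1})\bigr).$$
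The first difference is at most $0$, by (iv). By (i), the remaining sum is at most $L^*(\mathrm{OPT}+2\sum_ap_an_a)$, where
$$L^*=\max_a\frac{k_a}{p_a-1}\cdot O(\gamma^{-1}\log^3k_a)=O\bigl(\kappa\,\epsilon^{-2}\log^3(2P/\epsilon)\bigr).\qquad∎$$

**Corollary 1.1** *All upper bounds in Section 3 hold.*

**Proof:** The sizes in items 1 and 4 give $\sigma<1$ and $\sigma<1/2$, respectively.

In item 2 we have $p'_a=d(p_a-1)+1$. Taking $\epsilon=1/P$ gives $\sigma\le1-1/P^2$ and ratio $O(dP^2\log^3P)$.

In item 3 we have $d=2$ and $p'_a=p_a$. Taking $\epsilon=1/2$ gives $\sigma<3$, and taking $\epsilon=1/p$ gives $\sigma<2$. ∎

## 6 Proof of the Tracking Lemma

We construct a convex function $\Phi$ with small slope and substantial curvature, and a potential $\Psi_S$ that pays for updates. The score will be a tangent to $\alpha\Phi-\Psi_S$, with $\alpha$ large enough that the curvature of $\alpha\Phi$ dominates.

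### 6.1 Preliminaries

Throughout, $C$ denotes absolute constants and $J=\lceil\log_2k\rceil$. We write $\mu(\psi)=\sum_v\mu(\{v\})\psi(v)$. The *slope* of a function $\psi$ on positions is $\max_v|\psi(v+1)-\psi(v)|$. By summation by parts, it bounds the Lipschitz constant of $\mu\mapsto\mu(\psi)$.

The *hat* $\psi$ on $a<z<b$ is $1$ at $z$, is $0$ outside $(a,b)$, and is linear on $[a,z]$ and on $[z,b]$. Checking point masses gives
$$\mu(\psi)=\operatorname{avg}_{[z,b)}F_\mu-\operatorname{avg}_{[a,z)}F_\mu.\tag{1}$$

For a differentiable function $\varphi$, let $B_\varphi(\xi,\xi')=\varphi(\xi)-\varphi(\xi')-\langle\nabla\varphi(\xi'),\xi-\xi'\rangle$ be its remainder. We use the convex functions
$$G_M(\xi)=\frac{\xi^2}{M+|\xi|},\qquad\chi_M(\xi)=\frac{\max(M-\xi,0)^2}{M}.$$

The function $G_M$ is 1-Lipschitz and lies between $\frac12\min(\xi^2/M,|\xi|)$ and $\min(\xi^2/M,|\xi|)$. Also $G_\tau\le(M/\tau)G_M$ for $\tau\le M$. Its square root is subadditive, because $\sqrt{G_M(\xi)}$ increases with $|\xi|$ while $\sqrt{G_M(\xi)}/|\xi|$ decreases. In particular, $G_M(\xi+\xi')\le2G_M(\xi)+2G_M(\xi')$.

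Let $\varphi$ be $G_M$, or $\chi_M$ restricted to nonnegative arguments. Then $\varphi'$ is $(2/M)$-Lipschitz and varies by at most 2, so
$$0\le B_\varphi(\xi,\xi')\le\min\bigl((\xi-\xi')^2/M,\,2|\xi-\xi'|\bigr)\le3G_M(\xi-\xi').\tag{2}$$
Since $\chi_{2M}''=1/M$ below $2M$,
$$B_{\chi_{2M}}(\xi,\xi')\ge\tfrac12G_M(\xi-\xi')\qquad\text{if }\xi'\le M.\tag{3}$$

### 6.2 A Convex Function of Small Slope

A *window* $(y,r)$ consists of an integer $-2n\le y\le3n$ and a power of two $1\le r\le2n$. Let $\psi_{y,r}$ be the hat on $y-r<y<y+r$. Define
$$\Phi_M(\mu)=\sum_{(y,r)}\chi_{2M}\bigl(\mu(\psi_{y,r})\bigr),\qquad\Phi=\sum_{j=0}^{J+7}\Phi_{2^j}.$$

**Lemma 6.1** *For every $\mu$, the gradient $\nabla\Phi(\mu)$ has slope $O(\log^2k)$.*

**Proof:** It suffices to prove $O(\log k)$ for each $\Phi_M$. Fix adjacent positions with midpoint $c$. The gradient changes between them by
$$\sum_r\frac1r\sum_{t=1/2,\,3/2,\dots,\,r-1/2}\Bigl[\chi_{2M}'\bigl(\mu(\psi_{c+t,r})\bigr)-\chi_{2M}'\bigl(\mu(\psi_{c-t,r})\bigr)\Bigr].$$
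Let $m_r$ be the mass within distance $2r$ of $c$, and let $b_r=\sum_{|v-c|\le2r}\mu(\{v\})|v-c|/r$. Radii with $m_r=0$ contribute nothing.

Both arguments in the bracket are within $b_r$ of $(1-t/r)m_r$. The bracket is therefore at most $\min(2,2b_r/M)$ in absolute value. It vanishes unless $(1-t/r)m_r<2M+b_r$, which holds for at most a fraction $2(2M+b_r)/m_r$ of the values of $t$. Thus radius $r$ contributes at most
$$\min(2b_r/M,\;12b_r/m_r)\le12b_r/\max(1,m_r).$$

Let $m(v)$ be the mass within distance $|v-c|$ of $c$. Exchanging the sums bounds the total by
$$12\sum_v\frac{\mu(\{v\})}{\max(1,m(v))}\sum_{r\ge|v-c|/2}\frac{|v-c|}{r}\le48\int_0^k\frac{dm}{\max(1,m)}=48(1+\ln k).\qquad∎$$

For two measures $\mu,\nu$, write $g=F_\mu-F_\nu$, which vanishes outside $[0,n)$. Let $g_I$ be its average on an interval $I$. Let $D_M[a,b]$ be the part of $B_{\Phi_M}(\mu,\nu)$ contributed by the windows with $[y-r,y+r]\subseteq[a,b]$. Every window contributes a nonnegative amount.

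**Lemma 6.2** *Let $I=[a,b)$ with $-n-1\le a<b\le2n+1$. If $\nu(a,b)\le M$, then*
$$\sum_{s\in I}G_M\bigl(g(s)-g_I\bigr)\le C\cdot D_M[a,b].$$

**Proof:** Write $G=G_M$ and $u_{y,r}=g_{[y,y+r)}-g_{[y-r,y)}$. By (1) and (3), the sum of $G(u_{y,r})$ over the windows inside $[a,b]$ is at most $2D_M[a,b]$.

Shift the dyadic grid by an integer $\theta$, chosen uniformly modulo a large power of two. Call a window *aligned* if $y\equiv\theta\pmod r$. This has probability $1/r$. We can therefore fix $\theta$ so that
$$X:=\sum_{\text{aligned windows inside }[a,b]}r\,G(u_{y,r})\le2D_M[a,b].$$
Split $I$ into its maximal dyadic blocks $I_1,I_2,\dots$, from left to right.

*Within a block.* Expand $g-g_{I_i}$ in the Haar basis of $I_i$. The term for a dyadic interval $[y-r,y+r)$ takes the values $\pm u_{y,r}/2$ on it. Let $g_1$ collect the terms with $|u_{y,r}|\le M$, and let $g_2$ collect the rest. We have $G(g_1+g_2)\le g_1^2/M+|g_2|$. Orthogonality for $g_1$ and the triangle inequality for $g_2$ give
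$$\sum_i\sum_{s\in I_i}G\bigl(g(s)-g_{I_i}\bigr)\le2X.\tag{4}$$

*Between adjacent blocks.* Let blocks $I'$ and $I''$ meet at $y$, with $r=|I'|\le|I''|$. Compare both of their averages with the average on the $r$ cells of $I''$ next to $y$. Jensen's inequality gives
$$r\,G(g_{I'}-g_{I''})\le2r\,G(u_{y,r})+2\sum_{s\in I''}G\bigl(g(s)-g_{I''}\bigr).$$
The window $(y,r)$ is aligned, and each block has at most two neighbors. So the left sides sum to at most $10X$ over all adjacent pairs.

*Across all blocks.* Let $I_o$ be a longest block. Going from either end toward $I_o$, the lengths at least double at each step, except possibly the last. For $i<o$, put $c_i^2=|I_i|\,G(g_{I_i}-g_{I_{i+1}})$ with $c_i\ge0$. Subadditivity of $\sqrt G$ gives
$$\sqrt{|I_i|\,G(g_{I_i}-g_{I_o})}\le\sum_{l=i}^{o-1}2^{-(l-i)/2}c_l .$$
By Young's convolution inequality, the squares of the left sides sum to at most $C\sum_lc_l^2\le CX$. The blocks to the right of $I_o$ are treated in the same way.

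Together with (4), this yields $\sum_{s\in I}G(g(s)-g_{I_o})\le CX$. Jensen's inequality then gives $|I|\,G(g_I-g_{I_o})\le CX$, and the lemma follows. ∎

### 6.3 Markers

A set of *markers* is a set $Z$ of positions containing $0$ and $n$. Consecutive markers bound a *gap*. Each interior marker has a hat, formed with its two neighbors. Let $\Pi_Z$ replace a function on $[0,n)$ by its average on each gap.

**Definition 6.1** *For $M\ge1$, the set $Z$ is $M$-*balanced *for $\nu$ if $\nu(a,b)\le64M$ for every gap $[a,b)$, and $\nu(\psi)\ge M/8$ for the hat $\psi$ of every interior marker.*

The hats sum to at most 1. Hence, for a balanced set:

(∗) An interval of positions of $\nu$-mass $m$ contains at most $2+8m/M$ markers.

On each gap let $q_Z(v)=(v-a)(b-v)/(b-a)$ for $a\le v\le b$. Define
$$V_{Z,M}(\mu)=\mu(q_Z)+\sum_{\text{interior }z\in Z}\ \sum_{r=0}^n\chi_M\bigl(\mu[z-r,z+r]\bigr).$$
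The first term will pay for insertions and the second for deletions.

**Lemma 6.3** *If $Z$ is not $M$-balanced for $\mu$, we can insert or delete an interior marker $z$ so that $V_{Z,M}(\mu)$ drops by some $\Delta\ge Mw/8$, where $w$ is the distance from $z$ to its nearer neighbor. The $\ell_1$ change of $\Pi_ZF_\mu$ is at most $128\Delta$ for an insertion and at most $2\Delta$ for a deletion.*

**Proof:** Suppose $z$ has neighbors $a,b$ and hat $\psi$. Put $\omega=(z-a)(b-z)/(b-a)$, so that $w/2\le\omega\le w$. Direct calculation shows that removing $z$ increases $q_Z$ by $\omega\psi^2$. By (1), it changes $\Pi_ZF_\mu$ by $2\omega\mu(\psi)$ in $\ell_1$.

Suppose a gap has $m=\mu(a,b)>64M$, and let $c=(a+b)/2$. By symmetry, assume that $(a,c]$ has mass at least $m/2$. Insert a median $z$ of this mass. Then $w=z-a$, and both $(a,z]$ and $[z,c]$ have mass at least $m/4$.

Since $\psi\ge1/2$ on $[z,c]$, the term $\mu(q_Z)$ drops by at least $wm/32$. The new terms vanish for $r\ge w$, so they total at most $wM\le wm/64$. Thus $\Delta\ge wm/64$, and the $\ell_1$ change is at most $2wm\le128\Delta$.

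Otherwise some marker has $\mu(\psi)<M/8$, and we delete it. The term $\mu(q_Z)$ rises by at most $wM/8$. For $r\le w/2$ we have $\mu[z-r,z+r]<M/4$, so the removed terms total at least $(w/2)(9M/16)$. Thus $\Delta\ge wM/8$, and the $\ell_1$ change is at most $wM/4$. ∎

**Lemma 6.4** *Let $M=2^j$ with $0\le j\le J$, let $Z$ be $M$-balanced for $\nu$, and let $V=V_{Z,M}$. Then $\nabla V(\nu)$ has slope at most $41$, and $B_V(\mu,\nu)\le C\cdot B_\Phi(\mu,\nu)$ for all $\mu$.*

**Proof:** The function $q_Z$ has slope at most 1. Between positions $s$ and $s+1$, a marker $z\le s$ changes the gradient by at most 2, and does so only if $\nu[z,s]<M$. By (∗) there are at most 10 such markers. The same holds for the markers $z\ge s+1$. This proves the first claim.

For the second, fix $z$. Assign each radius $r$ to the smallest power of two $M'\ge2M$ with $\nu[z-r,z+r]\le M'$. Note that $M'\le2^{J+1}$. The masses of this ball under $\mu$ and $\nu$ differ by $\xi_r=g(z+r)-g(z-r-1)$. We claim that the remainder of its term is at most
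$$20(M/M')\,G_{M'}(\xi_r).$$
For $M'=2M$ this follows from (2). For $M'\ge4M$, the $\nu$-mass exceeds $M'/2$, so the remainder equals $\chi_M(\mu[z-r,z+r])\le M$. If it is nonzero, then $|\xi_r|\ge M'/4$ and hence $G_{M'}(\xi_r)\ge M'/20$. This proves the claim.

Let $\bar r$ be the largest radius assigned to $M'$. Applying Lemma 6.2 on $[z-\bar r-1,z+\bar r+1)$ shows that the radii assigned to $M'$ contribute at most
$$C(M/M')\,D_{M'}[z-\bar r-1,\,z+\bar r+1].$$

Now fix $M'$ and sum over $z$. A window counted for $z$ has its center in the ball $[z-\bar r,z+\bar r]$. The balls that contain a given center are covered by two of them, so their union has $\nu$-mass at most $2M'$. By (∗), each window is counted at most $17M'/M$ times. The sum is therefore at most $C\cdot B_{\Phi_{M'}}(\mu,\nu)$. Summing over $M'$ completes the proof. ∎

### 6.4 States and Profiles

For $0\le j\le J$, put
$$\eta=\frac{\gamma}{J+2},\qquad\lambda_j=1+(j+1)\eta\le2,\qquad\tau_j=\frac{\eta2^j}{48}.$$
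A *state* $S$ consists of a reference measure $\nu$ and, for each $0\le j\le J$:

- a set $Z_j$ that is $2^j$-balanced for $\nu$;
- an *error* $e_j:[0,n)\to[-\tau_j,\tau_j]$ that is constant between consecutive points of $Z_j\cup Z_{j+1}$.

Here $Z_{J+1}=\{0,n\}$. The sets need not be nested. Write $\Pi_j=\Pi_{Z_j}$ for $j\le J$, and set $\Pi_{J+1}=0$. The profile is
$$Y_S=\sum_{j=0}^J\lambda_j\bigl((\Pi_j-\Pi_{j+1})F_\nu+e_j\bigr)=\Pi_0F_\nu+\sum_{j=0}^J\bigl(\eta\,\Pi_jF_\nu+\lambda_je_j\bigr).\tag{5}$$
The errors allow $\nu$ to change while the profile stays fixed. The terms $\eta\,\Pi_jF_\nu$ are a reserve that covers these errors.

**Lemma 6.5** *The profile is nondecreasing, has values in $[-\gamma k,(1+\gamma)k]$, and satisfies $\nu(z,z')\le Y_S(z'-1)-Y_S(z)+128$.*

**Proof:** By (1), $\eta\,\Pi_jF_\nu$ jumps up by at least $\eta2^j/8=6\tau_j$ at each interior marker of $Z_j$. The function $\lambda_je_j$ jumps by at most $4\tau_j$, and only at points of $Z_j\cup Z_{j+1}$.

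Charge each such jump to a marker at that point, of level $j$ or $j+1$. A marker of level $j$ receives at most $4\tau_j+2\tau_j=6\tau_j$. Hence $Y_S-\Pi_0F_\nu$ is nondecreasing, and so is $Y_S$. The inequality follows because $|\Pi_0F_\nu-F_\nu|\le64$. The range follows from $0\le\Pi_jF_\nu\le k$ and $\sum_j\lambda_j\tau_j\le\eta k$. ∎

With $g=F_\mu-F_\nu$, define the nonnegative potential
$$\Psi_S(\mu)=256\sum_{j=0}^JV_{Z_j,2^j}(\mu)+4\sum_{j=0}^J\sum_{s\in[0,n)}G_{\tau_j}\Bigl(e_j(s)-\bigl((\Pi_j-\Pi_{j+1})g\bigr)(s)\Bigr).$$

**Lemma 6.6** *The gradient $\nabla\Psi_S(\nu)$ has slope $O(\log k)$, and $B_{\Psi_S}(\mu,\nu)\le(C/\eta)B_\Phi(\mu,\nu)$ for all $\mu$.*

**Proof:** Lemma 6.4 handles the first sum, since $J+1\le1/\eta$.

In the second sum, the linear part of level $j$ is at most $8\|g\|_1$ in absolute value, because $|G'_{\tau_j}|\le1$ and averaging does not increase $\ell_1$ norms. This gives the slope bound.

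Let $M=2^{j+7}$. By (2), the remainder of level $j$ is at most
$$\frac{12M}{\tau_j}\sum_sG_M(\Pi_jg-\Pi_{j+1}g)\le\frac C\eta\sum_s\bigl(G_M(g-\Pi_jg)+G_M(g-\Pi_{j+1}g)\bigr).$$
Every gap of $Z_j$ and of $Z_{j+1}$ has $\nu(a,b)\le M$. Lemma 6.2, applied gap by gap, bounds the last sum by $C\cdot B_{\Phi_M}(\mu,\nu)$.

The one exception is the term with $\Pi_{J+1}=0$. For it, apply Lemma 6.2 on $I=[-n,n)$ and use $g(s)=(g(s)-g_I)-(g(s-n)-g_I)$. Summing over $j$ proves the lemma. ∎

### 6.5 Updates and Scores

**Lemma 6.7** *Given $S$ and $\mu$, we can compute in polynomial time a state $S'$ with reference measure $\mu$ such that $\Psi_S(\mu)-\Psi_{S'}(\mu)\ge\|Y_{S'}-Y_S\|_1$.*

**Proof:** We proceed in three phases, evaluating (5) and $\Psi(\mu)$ on the intermediate data.

First, subtract $(\Pi_j-\Pi_{j+1})g$ from each $e_j$ and replace $\nu$ by $\mu$. Neither $Y$ nor $\Psi(\mu)$ changes. From now on $g=0$, so the second sum in $\Psi(\mu)$ depends only on the errors.

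Second, set $e_j(s)=0$ wherever $|e_j(s)|>\tau_j$. This changes $Y(s)$ by at most $2|e_j(s)|\le4G_{\tau_j}(e_j(s))$, which is the drop in $\Psi(\mu)$. The errors remain constant on the required pieces.

Third, apply Lemma 6.3 on each level until $Z_j$ is balanced. The coefficient of $\Pi_jF_\mu$ in (5) is at most 2. An insertion thus changes $Y$ by at most $256\Delta$, which is again the drop in $\Psi(\mu)$.

A deletion on level $j$ changes $Y$ by at most $4\Delta$. It may also merge two pieces of $e_i$, for the existing levels $i\in\{j-1,j\}$. In that case, overwrite $e_i$ on the shorter piece with its value on the other piece. The shorter piece has length at most $w$. Each such repair changes $Y$ by at most $4\tau_iw$ and raises $\Psi(\mu)$ by at most $4\tau_iw$. These amounts total at most $16\tau_jw\le3\Delta$, so the drop of $256\Delta$ pays for everything.

Each operation lowers a nonnegative, polynomially bounded quantity $V_{Z_j,2^j}(\mu)$ by at least $1/8$. The number of operations is therefore polynomial. ∎

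**Proof of Lemma 5.1:** Let $\alpha=C/\eta=O(\gamma^{-1}\log k)$ be the factor in Lemma 6.6. Define $\ell_S$ as the first-order Taylor polynomial of $\alpha\Phi-\Psi_S$ at the reference measure $\nu$ of $S$. Lemmas 6.1 and 6.6 give (i). Lemma 6.6 also gives
$$\ell_S(\mu)=\alpha\Phi(\mu)-\Psi_S(\mu)-\alpha B_\Phi(\mu,\nu)+B_{\Psi_S}(\mu,\nu)\le\alpha\Phi(\mu)-\Psi_S(\mu).\tag{6}$$

The state $S'$ of Lemma 6.7 has reference measure $\mu$, so $\ell_{S'}(\mu)=\alpha\Phi(\mu)-\Psi_{S'}(\mu)$. Subtracting (6) and applying Lemma 6.7 proves (ii). Lemma 6.5 proves (iii) and the stated properties of profiles.

Let $S_0$ have reference measure $\mu_0$, all $Z_j=\{0,n\}$, and zero errors. Then $\Psi_{S_0}(\mu_0)=0$, so $\ell_{S_0}(\mu_0)=\alpha\Phi(\mu_0)$. Now (iv) follows from (6) and $\Psi_S\ge0$.

Finally, $\Phi$ and $\Psi_S$ are sums of polynomially many polynomially bounded terms. Together with (i), this bounds the scores. ∎

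## 7 Lower Bound

We now show that one divider fewer on each axis rules out any deterministic ratio independent of the array size.

**Theorem 2** *Let $M>2d+1$ be an integer and let $n_a=(p_a-1)M$. Consider a deterministic online algorithm for MAX-SUM-ID with $\beta<2$ that uses fewer than $d(p_a-1)$ dividers on every axis $a$. Its competitive ratio is at least*
$$\frac{M-1}{8d^2\sum_a(p_a-1)}.$$
*This holds even if every array has just two nonzero entries.*

**Proof:** For $1\le\theta<M$, let $H^\theta$ have dividers at $\theta,\theta+M,\dots,\theta+(p_a-2)M$ on each axis $a$. Given the current online partitioning, we find a box that it does not cut but almost every $H^\theta$ does.

Axis $a$ consists of $p_a-1$ blocks of length $M$. Some block has at most $d-1$ online dividers strictly inside it. List their offsets within the block as
$$0=w_{a,0}\le w_{a,1}\le\dots\le w_{a,d}=M,$$
padding with copies of $M$.

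For $j=1,\dots,d$, choose an unused axis $a_j$ that maximizes $w_{a,j}$, and set $I_j=[w_{a_j,j-1},w_{a_j,j}]$. The first interval starts at $0$ and the last ends at $M$. By the choice of $a_{j-1}$, the interval $I_j$ starts no later than $I_{j-1}$ ends. So the intervals cover $[0,M]$. Replace any interval $[M,M]$ by $[M-1,M]$.

Place $I_j$ in the chosen block of axis $a_j$, and let $R$ be the box with these sides. The online partitioning does not cut $R$. On the other hand, $H^\theta$ cuts $R$ whenever $\theta$ is interior to some $I_j$. Call such values of $\theta$ *good*. At most $2d$ values are not good, so a good value exists and $R$ has at least two cells.

The next array has a 1 in two opposite corner cells of $R$ and is 0 elsewhere, with $\delta_t=1$. Every good $H^\theta$ is feasible. The online partitioning has value 2, so the algorithm must move. Over $T$ such steps it pays at least $T$.

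Consider $M-1$ offline strategies. In each step, strategy $\theta$ uses $H^{\theta'}$, where $\theta'$ is a good value nearest to $\theta$. At most $2d$ strategies are displaced in a step, each by at most $2d$. Charging each displacement for the trip out and back, all strategies together pay at most $8d^2T\sum_a(p_a-1)$. The cheapest pays at most a $1/(M-1)$ fraction of this. Letting $T$ grow proves the theorem. ∎

## 8 Concluding Remarks

For MAX metrics with monotonic hefts, we have found the exact factor of extra dividers at which a deterministic algorithm can have a competitive ratio independent of the array size. Slightly above this factor, the ratio is polylogarithmic in the number of dividers, for fixed $d$ and $\epsilon$.

Several questions remain. We do not know the best power of the logarithm, or whether a polylogarithmic ratio is possible exactly at the threshold. Theorem 2 does not cover randomized algorithms or SUM metrics. Our running time is a large polynomial and is measured in arithmetic operations, so a practical version would need a faster replacement for Lemma 5.4. Finally, our algorithm chooses its own heft queries. The self-tuning setting also raised in [14], where a user chooses the queries, is not addressed here.
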